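# NON-NEGATIVE DILATION EQUATIONS IN ORTHOGONAL WAVELET SUBSPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Walter and Shen used Abel summation to replace a continuous, compactly supported orthogonal scaling function by a probability density whose translates are a Riesz basis of the same space. We ask whether the coefficients of the dilation equation can be made non-negative as well. Suppose the scaling function is supported in $[-d,d]$ and its derivative of order $\sigma$ has $L^2$ norm at most $d^\sigma$. Then the answer is yes if $d\le 2^{c\sigma}$, and can be no if $d\ge 2^{C\sigma}$, where $c$ and $C$ are absolute constants. For dilation by $2^j$ the two thresholds are $2^{c\sigma j}$ and $2^{C\sigma j}$. The answer is yes for all real Daubechies scaling functions of order at least 200, and for the extremal phase ones of orders 2 to 10.

*Mathematics Subject Classification.* Primary 42C40, 62G07.

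*Key words and phrases.* Abel means, non-negative mask, wavelet, probability density.

## 1. Introduction.

Suppose a density is to be estimated from a sample $X_1,\dots,X_S$. Many linear estimators are built from a single function $\rho$ by the formula

$$\widehat f_m(x)=\sum_k c_{m,k}\,2^m\rho(2^mx-k),\qquad c_{m,k}=\frac1S\sum_{\nu=1}^S\rho(2^mX_\nu-k).\tag{1}$$

When $\rho$ is the indicator function of $[0,1)$ this is the histogram, which is positive in two ways. It is itself a density. Also, because $\rho(t)=\rho(2t)+\rho(2t-1)$, the bin width is doubled simply by adding counts.

B-splines have both properties, but the spaces of continuous splines have no compactly supported orthogonal scaling function. If we take such a scaling function for $\rho$, and want it to be continuous, two things go wrong:

a. $\rho$ takes negative values [J];

b. its dilation equation has negative coefficients.

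Walter and Shen [W-S] removed the first defect by changing the basis and keeping the wavelet subspaces $V_m$. We ask whether the second can be removed in the same way.

Call $\rho$ a *positive generator* if it is a probability density whose integer translates form a Riesz basis of $V_0$. Call it *$j$-nested* if in addition

$$\rho(t)=\sum_k p_k\,2^j\rho(2^jt-k)\quad\text{with all }p_k\ge0.\tag{2}$$

The sequence $p$ is its *mask*. Equation (2) says that a mixture of basis functions at scale $m$ is also a mixture at scale $m+j$. It also says that $\rho$ is the density of $\sum_{\nu\ge1}2^{-j\nu}Y_\nu$, where the $Y_\nu$ are independent random integers with law $p$. The main case is $j=1$.

For integers $\sigma\ge1$ and $d\ge2$, let $\mathcal S(\sigma,d)$ be the class of real orthogonal scaling functions $\varphi$ with

$$\operatorname{supp}\varphi\subset[-d,d],\qquad \|\varphi^{(\sigma)}\|_2\le d^\sigma .$$

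We show that every member of this class has a $j$-nested positive generator when $d\le2^{c\sigma j}$ (Theorem 2.5), and that some member has none when $d\ge2^{C\sigma j}$ (Theorem 2.7). Thus in these classes the smoothness needed to guarantee a non-negative dilation equation is of the exact order $\log d$. The Daubechies spaces are treated explicitly in Corollary 2.6 and Section 3.

## 2. Wavelet subspaces.

From now on a *scaling function* $\varphi$ is real, continuous and compactly supported, with integral 1 and orthonormal translates. We put $\widehat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $z=e^{-i\omega}$, and identify a sequence $(a_k)$ with the periodic function $a(\omega)=\sum a_kz^k$. The letter $C$ denotes absolute constants, not always the same.

The *filter* $h$ is defined by $\widehat\varphi(2\omega)=h(\omega)\widehat\varphi(\omega)$. If $\varphi$ is supported in $[-d,d]$, then $h$ is a trigonometric polynomial of degree at most $d$. We use the following facts from [D, Chapters 5 and 6].

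(F1) $|h(\omega)|^2+|h(\omega+\pi)|^2=\sum_k|\widehat\varphi(\omega+2\pi k)|^2=\sum_k\varphi(t-k)=1$.

(F2) If $\varphi$ has $\sigma-1$ continuous derivatives, then $h$ has a zero of order at least $\sigma$ at $\pi$.

(F3) Let $M\ge0$ be an even trigonometric polynomial with $M(0)=1$ and $M(\omega)+M(\omega+\pi)=1$, positive on $[-\pi/2,\pi/2]$. Then $M=|h|^2$ for a real polynomial $h$ in $z$ of the same degree, equal to 1 at $\omega=0$. The product $\prod_{\nu\ge1}h(2^{-\nu}\omega)$ is the Fourier transform of a function with orthonormal translates and support in $[0,\deg M]$.

Throughout, $b=2^j$ and $h^{[j]}(\omega)=\prod_{\nu=0}^{j-1}h(2^\nu\omega)$.

### 2.1. Non-negative generators.

One way to obtain a non-negative wavelet estimator is to estimate the square root of the density [P-V], [A-G-P], but the square need not lie in $V_m$. The method of [W-S] stays in $V_m$. It uses the Abel means $\sum r^{|k|}\varphi(t-k)$, which after normalization are positive generators for $r$ near 1. This was extended to scaling vectors in [R-V]. These results concern the sign of the functions rather than that of the mask.

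Non-negative masks have a large theory of their own, including the random series mentioned above [D-D-L], [P], [Z]. There the mask is given in advance. Orthogonal filters have been regarded as lying outside this theory, and are treated in [D-N] by means of signed measures. We know of no earlier work on when an orthogonal multiresolution analysis can be brought inside it.

We begin with the usual rule for a change of generator (compare [A-U]).

**Lemma 2.1.** *If $\rho$ is a $j$-nested positive generator, then $\widehat\rho=a\widehat\varphi$ with $a$ continuous, periodic and nowhere zero, and*

$$p(\omega)=h^{[j]}(\omega)\,a(b\omega)/a(\omega).\tag{3}$$

*Conversely, let $a$ have real, exponentially decaying coefficients and no real zeros, with $a(0)=1$. If (3) has non-negative coefficients, then $\rho=\sum a_k\varphi(\cdot-k)$ is a $j$-nested positive generator.*

*Proof.* The Riesz basis property gives $\widehat\rho=a\widehat\varphi$ with $|a|$ bounded below almost everywhere. Both transforms are continuous, and by (F1) the numbers $\widehat\varphi(\omega+2\pi k)$ are never all zero. So $a$ may be taken continuous, and (2) becomes (3).

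Conversely, $\rho$ is continuous and integrable, its translates are a Riesz basis, and $\widehat\rho(\omega)=\prod_{\nu\ge1}p(b^{-\nu}\omega)$. This is a continuous limit of characteristic functions, so $\rho$ is a density by Lévy's theorem. ∎

The masks we seek are necessarily infinite, since a finite mask would give $\rho$ compact support.

**Proposition 2.2.** *The only non-negative function of compact support in $V_0$ is zero.*

*Proof.* The support of $\varphi$ is an interval with integer endpoints [L-M], say $[0,l]$, and $l\ge2$ by (F1) and continuity. A compactly supported $f\in V_0$ is a finite combination of translates of $\varphi$. If $f\ne0$, only one translate contributes on the first unit interval of its support, and only one on the last. So if $f\geq 0$, the product $\varphi(t)\varphi(t+l-1)$ does not change sign on $[0,1]$. Its integral is zero by orthogonality, and hence it vanishes. But each factor is non-zero on a dense open subset of $[0,1]$. ∎

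### 2.2. Non-negative masks.

We shall apply Abel summation many times with one parameter, which makes the mask nearly positive. One more application, with a parameter much closer to 1, covers the remaining error.

#### 2.2.1. *A general construction.*

For $0<r<1$ put $\kappa=2\sqrt r/(1-r)$ and $u=\kappa^2\sin^2(\omega/2)$. The normalized Abel and Fejér kernels are

$$A_r(\omega)=\frac{1-r}{1+r}\sum_k r^{|k|}z^k=\frac1{1+u},\qquad F(\omega)=\frac{\sin^2(b\omega/2)}{b^2\sin^2(\omega/2)}=\sum_{|k|<b}\frac{b-|k|}{b^2}z^k .$$

Note that $F=\prod_{\nu=0}^{j-1}\cos^2(2^{\nu-1}\omega)$. Define

$$W_r(\omega)=F(\omega)\frac{A_r(b\omega)}{A_r(\omega)}=\frac{F\,(1+u)}{1+b^2Fu}=b^{-2}+(F-b^{-2})A_r(b\omega).\tag{4}$$

The last expression shows that the coefficients of $W_r$ form a symmetric probability distribution. Since $0\le F\le1$, the one before it gives

$$0\le W_r\le\frac{1+u}{1+b^2u}\quad\text{on }\mathbb R.\tag{5}$$

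**Lemma 2.3.** *Let $n\ge10$ be an integer and $D\ge1$. Let $L$ be a periodic function with real coefficients, analytic and bounded by $\Delta$ on $|\operatorname{Im}\omega|\le1/D$. Suppose that $|L(\omega)-1|\le D|\omega|$ for real $|\omega|\le1/D$, and that*

$$10^5\,b\,j\,n^{3/2}D\,\Delta\le b^{2n}.\tag{6}$$

*Then there are $r,s\in(0,1)$ such that all coefficients of $LW_r^nW_s$ are positive.*

*Proof.* Put

$$\alpha=\frac1{40\sqrt n\,D},\qquad \eta=\frac\alpha{2b},\qquad \tau=\frac{\eta}{2nj},\qquad r=e^{-\alpha},\qquad s=e^{-b\tau}.$$

Then $D\alpha\le1/126$ and $\kappa=1/\sinh(\alpha/2)\ge1.99/\alpha$. Write $LW_r^n=P+E$, where $P=W_r^n$.

*Size of $E$.* On the part of $[-\pi,\pi]$ where $u\le n$ we have $|\omega|\le\pi\sqrt n/\kappa\le1/D$, and $\omega\,d\omega\le\pi\kappa^{-2}du$ for $\omega>0$. Splitting the next integral at $u=1$ gives

$$\int_0^n\Big(\frac{1+u}{1+b^2u}\Big)^ndu\le\frac{2}{(b^2-1)(n-1)}+n\Big(\frac2{1+b^2}\Big)^n\le\frac{3.1}{nb^2}.$$

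By (5), this part contributes to $\frac1{2\pi}\int|E|$ at most

$$\frac{3.1D}{nb^2\kappa^2}\le\frac{\alpha}{160nb^2}\le\frac\tau{80},$$

where we used $2j\le b$. Where $u>n$, we have $W_r\le b^{-2}(1+1/n)$. Since $\Delta\ge1$, it follows from (6) that $|E|\le2e\Delta b^{-2n}\le\tau/80$ there. Hence, with $\epsilon=\tau/40$,

$$|E_k|\le\epsilon,\qquad 2\Delta\le\epsilon\, b^{2n}.$$

*Decay of $E$.* The function $W_r$ is analytic for $|\operatorname{Im}\omega|<2\eta$. On the lines $\operatorname{Im}\omega=\pm\eta$,

$$|W_r|\le W_r(i\eta)\le F(i\eta)A_r(ib\eta)\le\tfrac43e^{\alpha/2}\le1.34 .$$

Cauchy's estimate gives $|E_k|\le\epsilon(1.34\,b^2)^ne^{-\eta|k|}$. We take the geometric mean of the two bounds on $E_k$, with weight $1/(nj)$ on this one. Since $(1.34\,b^2)^{1/j}\le5.36$, we obtain

$$|E_k|\le0.134\,\tau e^{-2\tau|k|}.\tag{7}$$

*The last factor.* By (4), $W_s=b^{-2}+G$, where $G$ is symmetric and, with $\gamma=\tanh(b\tau/2)$,

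$$G_{bl}=\gamma\frac{b-1}{b^2}s^l,\qquad G_{bl+\nu}=\gamma\frac{(b-\nu)s^l+\nu s^{l+1}}{b^2}\qquad(l\ge0,\ 0<\nu<b).$$

As $b\tau\le0.0002$, this gives $0.24\,\tau\le G_ke^{\tau|k|}\le0.51\,\tau$. By Jensen's inequality,

$$\sum_lP_le^{-\tau|l|}\ge\Big(\sum_lP_le^{\eta|l|}\Big)^{-\tau/\eta}\ge(2\cdot1.34^n)^{-1/(2n)}\ge0.83 .$$

Therefore $(PW_s)_k\ge0.19\,\tau e^{-\tau|k|}$. On the other hand, (7) gives

$$|(EW_s)_k|\le0.134\,\tau e^{-\tau|k|}\Big(\frac14+0.51\,\tau\coth\frac\tau2\Big)\le0.18\,\tau e^{-\tau|k|}.$$

So $(PW_s)_k+(EW_s)_k>0$. ∎

#### 2.2.2. *Application to wavelets.*

If $j$ is allowed to be large, the single Abel mean of [W-S] is already enough.

**Proposition 2.4.** *For every scaling function $\varphi$ there is an $r$ such that the normalized Abel mean is a $j$-nested positive generator for all large $j$. If $\varphi\in\mathcal S(1,d)$, it suffices that $2^j\ge d^C$.*

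*Proof.* Let $\varphi$ have support in $[-d,d]$, $d\geq2$, and modulus of continuity $\mu$. Put

$$\Phi=\max_t\sum_k|\varphi(t-k)|,\qquad r=e^{-1/(8d\Phi)},\qquad\rho(t)=\sum_kr^{|k|}\varphi(t-k).$$

For $|k-t|\le d+1$ we have $|r^{|k|-|t|}-1|\le1/(2\Phi)$. By (F1),

$$\rho(t)\ge\tfrac12r^{|t|},\qquad|\rho(t')-\rho(t)|\le\tfrac32(2d+3)\,\mu(\delta)\,r^{|t|}\quad\text{if }|t'-t|\le\delta\le1 .$$

The dual basis is generated, as in [W-S], by

$$\rho^*(t)=\frac{(1+r^2)\varphi(t)-r\varphi(t-1)-r\varphi(t+1)}{1-r^2}.$$

It has integral $\gamma=(1-r)/(1+r)$ and $L^1$ norm at most $\Phi/\gamma$. For $b\ge d+1$, the coefficient of $\rho(bt-k)$ in $\rho(t)$ is

$$\int\rho\Big(\frac{k+x}b\Big)\rho^*(x)\,dx\ \ge\ r^{|k|/b}\Big[\frac\gamma2-\frac{3(2d+3)\Phi}{2\gamma}\,\mu\Big(\frac{d+1}b\Big)\Big].$$

The bracket is positive for large $b$. If $\varphi\in\mathcal S(1,d)$, then $\mu(\delta)\le d\sqrt\delta$ and $\Phi\le(2d+1)\sqrt d$, so $b\ge d^C$ suffices. ∎

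Each further derivative shortens the gap between the scales, until consecutive scales are nested.

**Theorem 2.5.** *There is an absolute constant $c>0$ with the following property. If $j\ge1$, $\varphi\in\mathcal S(\sigma,d)$ and $d\le2^{c\sigma j}$, then $V_0$ has a $j$-nested positive generator. It is continuous, and both it and its mask decay exponentially.*

The function $g$ in the proof is familiar from the study of Sobolev regularity [V]. The idea of adding a term $v(\omega)-v(2\omega)$ to make a function uniformly small comes from ergodic optimization [Je]. Here we need $v$ to be analytic in a strip of width $d^{-C}$.

*Proof.* By Hölder's inequality, $\|\varphi^{(k)}\|_2\le d^k$ for $k\le\sigma$. So the case $\sigma\le21$ follows from Proposition 2.4. In the other cases we may lower $\sigma$ by one if necessary, at the cost of halving $c$, and assume $\sigma=2n+2$ with $n\ge10$.

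By (F2), $h=\cos^\sigma(\omega/2)\,\ell(\omega)$, where $\ell$ is a trigonometric polynomial of degree at most $d$, and $\sigma\le2d$. Bernstein's inequality gives $|h(\omega)-\cos^\sigma(\omega/2)|\le2d|\omega|$. Hence

$$|\ell(\omega)-1|\le3d|\omega|\quad\text{for }|\omega|\le1/(3d).\tag{8}$$

*A bound for $\ell$.* Put

$$g(\omega)=(2\sin(\omega/2))^{-2\sigma}\sum_k(\omega+2\pi k)^{2\sigma}|\widehat\varphi(\omega+2\pi k)|^2 .$$

Then $g\ge1$ by (F1). Keeping only the even $k$ in $g(2\omega)$ gives

$$|\ell(\omega)|^2g(\omega)\le g(2\omega).\tag{9}$$

The Fourier coefficients of the sum defining $g$ are the inner products of $\varphi^{(\sigma)}$ with its translates. So the sum is at most $(4d+1)d^{2\sigma}$, and $g\le d^{C\sigma}$ almost everywhere on $1/(12d)\le|\omega|\le\pi$.

For smaller $\omega\neq0$, choose $l$ with $1/(12d)<2^l|\omega|\le1/(6d)$. By (8), $|\ell^{[l]}(\omega)|\ge1/2$, and by (9), $g(\omega)\le4g(2^l\omega)$. Thus the even function $w=\frac12\log g$ satisfies, almost everywhere,

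$$0\le w\le K,\qquad\log|\ell(\omega)|\le w(2\omega)-w(\omega),\tag{10}$$

where $K=C\sigma\log d\ge2$.

*Smoothing.* Let $w_y$ be the Poisson integral of $w$, obtained by multiplying its $k$th coefficient by $e^{-y|k|}$. On the real line, $|\ell|$ is a constant times at most $2d$ factors $|1-\zeta z|$ with $|\zeta|\le1$. For each of them,

$$|1-e^{-y}\zeta z|^2-e^{-y}|1-\zeta z|^2=(1-e^{-y})(1-e^{-y}|\zeta|^2)\ge0 .$$

So the Poisson integral of $\log|\ell|$ is at least $\log|\ell|-dy$, and (10) yields

$$\log|\ell(\omega)|\le dy+w_{2y}(2\omega)-w_y(\omega).$$

We average this over $y=2^{-\nu}/d$ for $1\le\nu\le I$, where $I=\lceil6(K+1)/\sigma\rceil\le C\log d$. Let $v$ be the average of the $w_y$. The average of the $w_{2y}$ differs from $v$ by at most $K/I$, because the difference telescopes. Hence

$$\log|\ell(\omega)|\le v(2\omega)-v(\omega)+\sigma/6.\tag{11}$$

The function $v$ is real and even, $0\le v\le K$, and its coefficients are at most $K\exp(-2^{-I}|k|/d)$ in modulus. Both $K$ and $2^I$ are at most $d^C$. So there is a number $B$, with $3d\le B\le d^C$, such that $v$ is analytic and $|v'|\le B$ on $|\operatorname{Im}\omega|\le1/B$.

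*Use of Lemma 2.3.* Put

$$L(\omega)=\ell^{[j]}(\omega)\,e^{v(\omega)-v(b\omega)}.$$

By (11), $|L|\le b^{\sigma/4}$ on $\mathbb R$. The polynomial $\ell^{[j]}$ has degree at most $bd$, and by (10) it is bounded by $e^K$ on $\mathbb R$. Hence $|L|\le e^{2K+3}$ for $|\operatorname{Im}\omega|\le1/(bB)$. By the three lines theorem,

$$|L|\le\Delta:=e\,b^{\sigma/4}\quad\text{for }|\operatorname{Im}\omega|\le1/D,\qquad D:=(2K+3)bB.$$

For real $|\omega|\le1/D$, (8) and the bound on $v'$ give $|L-1|\le e^{2bB|\omega|}-1\le D|\omega|$.

The left side of (6) is at most $d^Cb^{3+\sigma/4}$, and the right side is $b^{\sigma-2}$. Since $\sigma\ge22$, (6) holds as soon as $d^C\le b^{\sigma/2}$. This is true if $c$ is small enough.

Take $r$ and $s$ from Lemma 2.3, and let $a=e^{v(0)-v}A_r^nA_s$. Since $h^{[j]}=F^{n+1}\ell^{[j]}$, the mask (3) is $LW_r^nW_s$. Lemma 2.1 completes the proof. ∎

For the Daubechies functions the factor $e^{v(0)-v}$ is not needed. A Daubechies filter of order $N$ is any real filter with $2N$ consecutive coefficients for which $|h|^2$ equals

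$$M_N(\omega)=\cos^{2N}(\omega/2)\,Q(\sin^2(\omega/2)),\qquad Q(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k .$$

Since $M_N(\pi/2)=1/2$, we have $Q(y)\le(2y)^{N-1}Q(1/2)=(4y)^{N-1}$ for $y\ge1/2$. Thus $M_N\le\frac12\sin^{2N}\omega$ for $\pi/2\le|\omega|\le\pi$, and $\frac12\le M_N\le1$ for $|\omega|\le\pi/2$.

Put $x=4\cos^2(\omega/2)$. Then $\sin^2\omega=x(1-x/4)\le\frac34x^{2/3}$, and $1\le\frac34x^{2/3}$ when $x\ge2$. This gives a form of the classical estimate [D, Section 7.1]:

$$M_N(\omega)\le(3/4)^N\,|2\cos(\omega/2)|^{4N/3}.\tag{12}$$

**Corollary 2.6.** *Let $\varphi$ be any Daubechies scaling function of order $N\ge200$, and let $n=\lfloor N/3\rfloor-1$. Then for suitable $r$ and $s$, the iterated Abel mean given by $\widehat\rho=A_r^nA_s\widehat\varphi$ is a 1-nested positive generator.*

*Proof.* Translate $\varphi$ into $[-N,N]$ and let $L=h/\cos^{2n+2}(\omega/2)$, a trigonometric polynomial of degree at most $N$. As in (8) we may take $D=3N$. By (12), $|L|\le2^{4/3}4^{n+1}(3/4)^{N/2}$ on $\mathbb R$. This bound grows by a factor at most $e^{1/3}$ in the strip, so we may take $\Delta=15\cdot4^n(3/4)^{N/2}$. With $b=2$, condition (6) follows from

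$$2\cdot10^6\,N^{5/2}(3/4)^{N/2}\le1 .$$

The left side is less than $0.4$ at $N=200$ and decreases thereafter. Now apply Lemmas 2.3 and 2.1. ∎

#### 2.2.3. *An obstruction.*

No amount of smoothness is sufficient by itself. In fact Theorem 2.5 is sharp apart from the value of $c$.

**Theorem 2.7.** *There is an absolute constant $C$ with the following property. If $\sigma,j\ge1$ and $d\ge2^{C\sigma j}$, then there is a $\varphi\in\mathcal S(\sigma,d)$ whose space $V_0$ has no $j'$-nested positive generator for any $1\le j'\le j$.*

The change of generator (3) preserves the real zeros of the filter, and its product over any finite set that is permuted by doubling. We make the filter vanish at many quadratic non-residues, and leave it unchanged at the residues. A characteristic function cannot distinguish these two sets.

*Proof.* Let $N=15\sigma$ and let $q_0$ be a large absolute constant. By the prime number theorem for progressions [Da], there is a prime $q\equiv1\pmod8$ with

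$$q_0\,2^{32Nj}<q\le2q_0\,2^{32Nj}.$$

Let $\chi$ be the Legendre symbol modulo $q$, and $R$ the set of quadratic residues in $\{1,\dots,q-1\}$. Then $\chi(-1)=\chi(2)=1$. Put

$$\omega_k=2\pi k/q,\qquad J=\{k:q/3<k<2q/3\},\qquad Z=J\setminus R.$$

*The filter.* Let $T(\omega)=\sin^2(q\omega)/(2q\sin(\omega/2))^2$. This Fejér kernel equals 1 at 0, and its $2q$ translates by multiples of $\pi/q$ add up to 1. Hence

$$U(\omega)=\sum_{k\in Z}T(\omega-\omega_k)^{2N}$$

takes values in $[0,1]$. It equals 1 at $\omega_k$ for $k\in Z$, and 0 at all other multiples of $\pi/q$ modulo $2\pi$. It is even because $\chi(-1)=1$.

For $|\omega|\le\pi/2$ and $k\in Z$ we have $|\sin((\omega-\omega_k)/2)|\ge1/4$. So

$$T(\omega-\omega_k)\le4q^{-2}\sin^2(q\omega)\le(8/q)|\sin(\omega/2)|,$$

and therefore

$$U(\omega)\le\sin^{2N}(\omega/2)\le M_N(\omega+\pi)\le\tfrac12\qquad(|\omega|\le\pi/2).\tag{13}$$

Define

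$$M(\omega)=M_N(\omega)(1-U(\omega))+M_N(\omega+\pi)U(\omega+\pi).$$

Then $M\geq0$, $M(0)=1$ and $M(\omega)+M(\omega+\pi)=1$. By (13), $M\ge1/4$ on $[-\pi/2,\pi/2]$. So (F3) supplies $h$ and $\varphi$, with support in $[0,4Nq]$. Since $\omega_k+\pi$ is an odd multiple of $\pi/q$,

$$M(\omega_k)=0\quad(k\in Z),\qquad M(\omega_k)=M_N(\omega_k)\quad(k\in R).\tag{14}$$

*Smoothness.* We have $M\le2M_N$. On $[-\pi/2,\pi/2]$ this holds because $M_N\ge1/2$, and elsewhere it follows from (13). We now use (12), the inequality $(3/4)^{15}<1/64$, and the identity

$$\prod_{\nu=1}^l2\cos(2^{-\nu-1}\xi)=\frac{\sin(\xi/2)}{\sin(2^{-l-1}\xi)}.$$

For $l\ge1$ and $2^{l-1}\pi\le|\xi|\le2^l\pi$, they give

$$|\widehat\varphi(\xi)|^2\le\prod_{\nu=1}^lM(2^{-\nu}\xi)\le2^{10\sigma}(2\cdot64^{-\sigma})^l .$$

Consequently

$$\|\varphi^{(\sigma)}\|_2^2\le\pi^{2\sigma}\Big(1+2^{10\sigma-1}\sum_{l\ge1}(4\cdot16^{-\sigma})^l\Big)\le(32\pi)^{2\sigma}.$$

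In particular $\varphi$ is continuous. Since $32\pi\le4Nq\le2^{C\sigma j}$, it belongs to $\mathcal S(\sigma,d)$.

*The contradiction.* Suppose $p$ is the mask of a $j'$-nested positive generator, with $j'\le j$, and put $f=|p|^2$. The coefficients of $f$ are non-negative with sum 1, so $0\le f\le1$. By (3) and (14), $f(\omega_k)=0$ for $k\in Z$.

Doubling permutes $R$ modulo $q$. So the factors involving $a$ in (3) cancel in a product over $R$. For the same reason $\prod_{k\in R}|2\cos(\omega_k/2)|=1$. Since $M_N\ge\cos^{2N}(\omega/2)$,

$$\prod_{k\in R}f(\omega_k)=\prod_{k\in R}M_N(\omega_k)^{j'}\ge2^{-Njq}.\tag{15}$$

For an upper bound we argue as in the Pólya–Vinogradov inequality [Da]. The finite Fourier coefficients of the indicator of $J$ have total modulus at most $1+\log q$, and Gauss sums have modulus at most $\sqrt q$. Hence, for every integer $l$,

$$\Big|\sum_{k\in J}\chi(k)e^{-il\omega_k}\Big|\le\Lambda:=\sqrt q\,(1+\log q).$$

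The case $l=0$ shows that $R\cap J$ has at least $q/8$ elements. Averaging over $l$ with the coefficients of $f$, and using the zeros on $Z$, gives $\sum_{k\in R\cap J}f(\omega_k)\le\Lambda$. By the inequality of the arithmetic and geometric means,

$$\prod_{k\in R}f(\omega_k)\le\prod_{k\in R\cap J}f(\omega_k)\le(8\Lambda/q)^{q/8}\le q^{-q/32},$$

provided $q_0$ is large. Together with (15) this forces $q\le2^{32Nj}$, contrary to the choice of $q$. ∎

## 3. Numerical examples.

The constants above are generous. For the filters in common use, a few Abel summations are enough.

**Example 3.1.** *For the four-coefficient Daubechies function, the normalized Abel mean of [W-S] is a 1-nested positive generator exactly when*

$$0.366\ldots=\frac{\sqrt3-1}2\le r\le\sqrt{2\sqrt3-3}=0.681\ldots$$

Here $h=z\cos^2(\omega/2)(1-\lambda z)/(1-\lambda)$ with $\lambda=2-\sqrt3$. The mask is therefore $z(1-\lambda z)W_r/(1-\lambda)$, with $b=2$. It is non-negative exactly when all ratios $(W_r)_{k+1}/(W_r)_k$ are at least $\lambda$.

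By (4), the ratio is $(1-r^2)/2$ for $k=0$, and alternately $r/(1+r)$ and $1+r$ for $k\geq1$. For negative $k$ the ratios are the reciprocals of these, and exceed $1/2$. This gives the stated range. In particular, letting $r\to1$, which makes the function positive, does not make the mask positive.

**Example 3.2.** *For the extremal phase Daubechies functions of orders $2\le N\le10$, with $\beta$ as in Table 1, the one-sided mean*

$$\rho(t)=\sum_{k\ge0}\binom{k+\beta-1}{k}2^{-k-\beta}\varphi(t-k)$$

*is a 1-nested positive generator.*

Here $a=(2-z)^{-\beta}$. For $0\le\nu\le\beta$, let $u^{(\nu)}_k$ be the Taylor coefficients in $z$ of

$$\sqrt2\,h\cdot(1-z/2)^\beta(1-z^2/2)^{-\nu}.$$

Then $u^{(\beta)}=\sqrt2\,p$, and

$$u^{(\nu)}_k=u^{(\nu-1)}_k+\tfrac12u^{(\nu)}_{k-2},\qquad u^{(0)}_k=0\quad\text{for }k>k_0:=2N-1+\beta .$$

Let $\theta$ be the least of the numbers $u^{(\nu)}_{k_0-1}$ and $u^{(\nu)}_{k_0}$, $1\le\nu\le\beta$. If $\theta>0$, the recurrence shows that $p_k>0$ for all $k>k_0$. So only finitely many signs have to be checked.

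Table 1 is obtained from the coefficients of $\sqrt2\,h$ in [D, Table 6.1], rounded to seven decimals. The operations magnify errors by at most $3^\beta\le27$, so this rounding changes each $u_k^{(\nu)}$ by less than $2\cdot10^{-6}$ and affects none of the signs.

**Table 1. Positive masks for the Daubechies spaces.**

| $N$ | $\beta$ | $1000\,u^{(\beta)}_k$ for $0\le k\le k_0$, rounded | $1000\,\theta$ exceeds |
|---|---|---|---|
| 2 | 1 | 483, 595, 47, 56, 88 | 56 |
| 3 | 2 | 333, 474, 69, 81, 150, 49, 76, 38 | 1.3 |
| 4 | 2 | 230, 484, 204, 4, 145, 94, 49, 57, 32, 31 | 2.4 |
| 5 | 2 | 160, 444, 321, 9, 81, 143, 50, 48, 43, 27, 24, 16 | 2.3 |
| 6 | 2 | 112, 383, 396, 71, 14, 150, 86, 30, 48, 32, 23, 18, 13, 10 | 1.0 |
| 7 | 3 | 78, 280, 309, 83, 55, 168, 100, 48, 71, 49, 36, 32, 23, 19, 14, 11, 9 | 0.09 |
| 8 | 3 | 54, 231, 329, 147, 26, 141, 141, 47, 58, 62, 36, 32, 26, 19, 16, 12, 9, 7, 5 | 0.06 |
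| 9 | 3 | 38, 187, 325, 208, 29, 97, 165, 69, 39, 67, 44, 28, 28, 20, 16, 13, 9, 7, 6, 4, 3 | 0.03 |
| 10 | 3 | 27, 148, 305, 258, 58, 54, 165, 105, 28, 59, 58, 28, 26, 24, 16, 13, 10, 8, 6, 5, 3, 3, 2 | 0.01 |

We have not settled the case $j=1$ for the orders $11\le N\le199$, nor for other choices of phase at low orders. Proposition 2.4 applies to all of these for large $j$.

## 4. Rebinning and noise.

We return to the estimator (1), with one of the 1-nested generators constructed above. Since $a(0)=1$, the translates of $\rho$ add up to 1. So the weights $c_{m,k}$ form a probability vector, and $\widehat f_m$ is a density in $V_m$. By (2),

$$c_{m,k}=\sum_l2p_{l-2k}\,c_{m+1,l}.\tag{16}$$

Since $p(0)=1$ and $p(\pi)=0$, we have $\sum_k2p_{l-2k}=1$ for every $l$. Thus (16) is one step of a Markov chain. Each fine bin shares its mass among the coarse bins, and the sample itself is no longer needed.

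Suppose now that the weights at a fine scale $m_1$ are corrupted by noise, or are thresholded and renormalized, so that we hold another probability vector $c'_{m_1,k}$. Let $\widetilde f_m$, for $m\le m_1$, be the estimates computed from it by (16). Each of them is still a density. Because stochastic matrices do not increase the $\ell^1$ norm,

$$\|\widetilde f_m-\widehat f_m\|_1\le\sum_k|c'_{m_1,k}-c_{m_1,k}|\qquad(m\le m_1).$$

This is the same bound that holds for the histogram.
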